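# CausalVAE Identifiability: A Derivative-Free Proof via Label Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability asks whether two generative models that fit the same data must share their latent representation. The main theorem of CausalVAE (Yang et al.) asserts this, up to a diagonal transformation, when each latent concept has its own label. We give a short proof that uses no derivative, no Jacobian determinant and no matrix of natural parameters. Changing one label determines one latent coordinate up to two choices, and continuity fixes the choice. The decoders need only be continuous and injective, and one argument covers every data dimension. The printed theorem leaves the label set and the sufficient statistics unspecified, and we show that its broadest reading is false. For the prior used in CausalVAE, we prove it on exactly the label sets where it is true. For arbitrary Gaussian priors, we do the same among product label sets. If the statistics include squares, the encoder part also needs cross products or a constraint on the exogenous factors, and we prove both versions.

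## 1. Introduction

A learned representation is useful for causal reasoning only if its coordinates correspond to the concepts that generated the data. A good fit does not ensure this, because a nonlinear decoder can absorb a change of latent coordinates. CausalVAE [1] addresses the problem by conditioning the prior of each latent coordinate $z_i$ on a label $u_i$. Its Theorem 1 states that the parameters are then determined up to a simple equivalence.

The argument in [1] follows that of iVAE [2]. It changes variables in a density, inverts a matrix of natural parameters, and differentiates the resulting identity at points supplied by a lemma of [2]. A further argument treats data whose dimension exceeds the latent dimension.

A pendulum under a lamp suggests a shorter route. Compare two collections of images whose labels differ only in the pendulum angle. Their likelihood ratio is determined by the data. In the true model it is a function of the angle coordinate alone, and the same holds in any model that fits the data. The two angle coordinates therefore satisfy one scalar equation, of degree at most two.

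The example also shows what can go wrong. If the labels of the lamp and the pendulum are always equal, the data cannot tell which coordinate is which. Nonzero labels, which is all that [1] explicitly asks of them, do not exclude this.

This paper makes three contributions. (1) We turn the scalar equation into a self-contained proof of identifiability. (2) We remove the differentiability, Jacobian rank and nonvanishing assumptions. (3) We show by counterexamples that the qualifications we attach to the statement are needed.

## 2. Related Works

We review the closest proofs and indicate which of their ideas we use.

### 2.1 Identifiability with Conditional Priors

Khemakhem et al. [2], building on nonlinear ICA with auxiliary variables [3], identify exponential-family latents with $k$ statistics each, under a rank condition on $nk+1$ labels. We take from them the removal of noise by characteristic functions and the comparison of two labels. Sorrenson et al. [4] obtain coordinatewise affine recovery for Gaussians under the same condition. Komanduri et al. [5] assume such a condition in their extension of CausalVAE.

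For $k=2$, the condition fails when variances are constant or each concept has a binary label. For Gaussian location families with $k=1$, the theorem of [2] leaves a non-diagonal ambiguity. These results therefore do not give the diagonal conclusion of [1] for its own prior.

Xi and Bloem-Reddy [6] show that fixing the priors in sufficiently many environments identifies the decoder exactly. The idea of our Proposition 1 is theirs. Yi et al. [7] organize iVAE and related results around comparisons with a reference label. Smith [8] equates affine and quadratic Gaussian log-ratios, using affinely independent means at a common variance, and then separates coordinates through changes of variance.

### 2.2 Interventions & Causal Discovery

Changing one label acts as an intervention on one latent variable. The closest result to ours is thus that of Wendong et al. [9], who obtain coordinatewise identifiability from one perfect intervention per node. They allow non-Gaussian and dependent latents, but require the decoders to be $C^1$ diffeomorphisms of $\mathbb R^n$ and argue through the zeros of a Jacobian. Density ratios also drive the proofs in [10]. The rigidity of monotone measure-preserving maps is classical, and is used in this area in [11, 12].

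Our simplification replaces the differential part of these proofs by two properties of a nonconstant polynomial. Preimages of bounded sets are bounded, which makes the map between the latent spaces everywhere defined and continuous. Preimages of points are finite, which makes that map coordinatewise.

Peters and Bühlmann [13] proved that equal error variances identify a linear causal model. Proposition 2 applies this fact, and we include the short argument of Ghoshal and Honorio [14] for completeness.

## 3. The CausalVAE Generative Model

### 3.1 Prior, Decoder and Encoder

Labels $u$ range over a set $\mathcal U\subseteq\mathbb R^n$. Given $u$, the latent vector $z\in\mathbb R^n$ and the observation $x\in\mathbb R^d$ are generated by

$$
p(z|u)=\prod_{i=1}^n p_i(z_i|u_i),\qquad p_i(\cdot|u_i)=\mathcal N\big(\mu_i(u_i),\sigma_i(u_i)^2\big),\qquad x=f(z)+\xi. \tag{1}
$$

The functions $\lambda=(\mu_i,\sigma_i)_i$ are arbitrary, with $\sigma_i>0$. We call $\mathcal N(u,I)$, the choice made in [1], the *default prior*. The decoder $f$ is injective, with image $\mathcal X$. The noise $\xi$ is independent of $(z,u)$, and its law is the same in all models.

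A weighted directed acyclic graph with adjacency matrix $A$ relates $z$ to exogenous factors $\epsilon$ by $z=C\epsilon$, where $C=(I-A^T)^{-1}$. The encoder returns these factors:

$$
h(x,u)=C^{-1}f^{-1}(x),\qquad x\in\mathcal X. \tag{2}
$$

The proof in [1, Appendix B.1] also uses (2). Without such a link, the law of the data would place no constraint on $h$.

### 3.2 Sufficient Statistics

The statistics $T$ are described in [1] as the mean and the variance, without a formula. We treat both natural readings. Fix any reference label $u^0\in\mathcal U$ and put $m_i=\mu_i(u_i^0)$.

* **Linear statistics:** $T(z)=z$. This is sufficient for the default prior, and appending its constant variances changes nothing below. It is also the reading under which the matrix $C$ can be moved through $T$, as is done in [1].
* **Quadratic statistics:** $T(z)=\big(z_i,(z_i-m_i)^2\big)_{i\le n}$. These are sufficient for every prior in (1). Their expectations at $u^0$ are the means and the variances.

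We write $\theta=(f,h,C,T,\lambda)$ and mark the objects of a second model with a tilde.

## 4. Identifiability Analysis

**Definition 1** ([1]). Write $\theta\sim\tilde\theta$ if there are an invertible matrix $B_1$, an invertible diagonal matrix $B_2$ and vectors $b_1,b_2$ such that, for all $x\in\mathcal X$,

$$
T(h(x,u))=B_1\tilde T(\tilde h(x,u))+b_1, \tag{E}
$$

$$
T(f^{-1}(x))=B_2\tilde T(\tilde f^{-1}(x))+b_2. \tag{D}
$$

Theorem 1 of [1] asserts that $p_\theta(x|u)=p_{\tilde\theta}(x|u)$ implies $\theta\sim\tilde\theta$, with the entries of $B_2$ for concept $i$ tied to its label. It has four hypotheses: the characteristic function of the noise is nonzero almost everywhere, the decoder is differentiable with full-rank Jacobian, the statistics are nonzero almost everywhere, and $u_i\neq0$. We prove it in the following form.

**Theorem 1.** *Let two models satisfy (1)–(2) and give the same law of $x$ for every $u\in\mathcal U$. Assume:*

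1. *The characteristic function $\phi_\xi$ is nonzero almost everywhere on $\mathbb R^d$.*
2. *The injective decoders $f,\tilde f$ are continuous.*
3. *For each $i$, there are $u,u'\in\mathcal U$ that differ only in coordinate $i$ and satisfy $p_i(\cdot|u_i)\ne p_i(\cdot|u_i')$.*

*Then the decoders have the same image, and for all $x\in\mathcal X$,*

$$
f^{-1}(x)-m=D\big(\tilde f^{-1}(x)-\tilde m\big),\qquad D=\operatorname{diag}(a_1,\dots,a_n),\quad a_i=\pm\frac{\sigma_i(u^0_i)}{\tilde\sigma_i(u^0_i)}. \tag{3}
$$

*Consequently:*

* *(a) For linear statistics, $\theta\sim\tilde\theta$ with $B_2=D$ and $B_1=C^{-1}D\tilde C$.*
* *(b) For quadratic statistics, (D) holds with $B_2=\operatorname{diag}(a_1,a_1^2,\dots,a_n,a_n^2)$. Relation (E) holds once the products $\epsilon_i\epsilon_j$, $i<j$, are appended to the statistics of both encoders.*
* *(c) If $\mu_i(t)=\tilde\mu_i(t)=t$ for all $i$, then $f=\tilde f$.*

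The proof is in Appendix A.1.

For the default prior, Assumption 3 holds automatically when the labels range over everything that [1] admits, namely $(\mathbb R\setminus\{0\})^n$. It also holds for $\{-1,1\}^n$ and for any set with an interior point. In these cases, part (a) gives the theorem of [1] under weaker hypotheses. The same label sets satisfy Assumption 3 for the prior $\mathcal N(u_i,|u_i|)$ of its synthetic experiments.

If both models use the default prior, the first step of the proof alone handles general label sets.

**Proposition 1.** *Let two models with the default prior give the same law of $x$ for every $u\in\mathcal U$, and let Assumptions 1–2 hold. If $\mathcal U$ lies in no affine hyperplane, then $f=\tilde f$. Hence (a) and (b) hold with $D=I$.*

The cross products in (b) are unnecessary if the encoded factors are uncorrelated with equal variances, as the isotropic exogenous prior of [1] intends.

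**Proposition 2.** *Suppose $f=\tilde f$, as in (c) or Proposition 1. Suppose that under some distribution on $\mathcal X$, the encoders $h,\tilde h$ have covariances $sI,\tilde sI$ with $s,\tilde s>0$. Then $A=\tilde A$ and $h=\tilde h$. Thus $\theta\sim\tilde\theta$ with $B_1=B_2=I$ for any common statistics, including the quadratic ones.*

## 5. Counterexamples

The following examples show that the qualifications above come from the statement itself. Take $\xi$ standard Gaussian and all labels with nonzero entries. Each example then satisfies the four hypotheses of [1].

### 5.1 A Prior that Ignores Its Label

Suppose $p_1(\cdot|u_1)$ is the same for all $u\in\mathcal U$, and standardize it to $\mathcal N(0,1)$. We use the textbook figure-eight curve $\gamma(t)=(\sin t,\sin2t)$. Its derivative never vanishes, and it is injective on each of $(0,2\pi)$ and $(\pi,3\pi)$. With $\Phi$ the standard normal distribution function, set $\tilde\lambda=\lambda$ and

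$$
f(z)=\big(\gamma(2\pi\Phi(z_1)),z_2,\dots,z_n\big),\qquad
\tilde f(w)=\big(\gamma(2\pi\Phi(w_1)+\pi),w_2,\dots,w_n\big).
$$

Both angles are uniform modulo $2\pi$ and independent of the other coordinates, so the data laws agree. For $w_1<0$, the equation $f(z)=\tilde f(w)$ gives $z_1=\Phi^{-1}(\Phi(w_1)+\tfrac12)$. This diverges as $w_1\uparrow0$, so (D) fails.

On a product label set, Assumption 3 fails only if some prior ignores its label. On such sets it is therefore necessary and sufficient for (D) to hold for all decoders.

### 5.2 Labels in a Hyperplane

Use the default prior, and let $\mathcal U$ lie in an affine hyperplane $H$. If $H=\{u_i=c\}$, the previous example applies. Otherwise the reflection $R$ in $H$ has a non-diagonal linear part and preserves $\mathcal N(u,I)$ for every $u\in H$. Then $\tilde f=f\circ R$ gives the same data laws and violates (D). For example, $\mathcal U=\{(1,1),(-1,-1)\}$ allows the two concepts to be swapped. The label condition of Proposition 1 is thus necessary.

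### 5.3 Squares without Cross Products

Let $n=2$ and $f=\tilde f=\mathrm{id}$, with the default prior and any label set. Let $A$ have the single edge $A_{12}=1$, and let $\tilde A=0$. The data laws agree, while $h=(x_1,x_2-x_1)$ and $\tilde h=(x_1,x_2)$.

The statistic $(x_2-x_1-m_2)^2$ contains the term $-2x_1x_2$, so it is not the sum of a function of $x_1$ and a function of $x_2$. Hence (E) is false for quadratic statistics without an amendment such as (b) or Proposition 2.

## 6. Conclusion

The identifiability of CausalVAE follows from one likelihood ratio per concept, together with continuity. The argument needs no smoothness and gives the matrices $B_1,B_2$ explicitly. The label conditions are exact for the default prior, and for arbitrary Gaussian priors on product label sets. We have not characterized the non-product label sets that identify arbitrary learned priors; there, Assumption 3 is only shown to be sufficient.

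## Appendix A. Identifiability

### A.1 Proof of Theorem 1

**Sketch of proof.** Likelihood ratios give one polynomial equation per coordinate between the two latent codes. The equations force the correspondence to be continuous, and then coordinatewise. A monotone map between two Gaussian laws is affine.

**Details.** A continuous injection sends closed subsets of $\mathbb R^n$ to $\sigma$-compact sets, so the images and inverses of $f,\tilde f$ are Borel.

*Step 1: one equation per concept.* Let $P_u$ and $\tilde P_u$ be the laws of the noiseless outputs of the two models. Their characteristic functions agree after multiplication by $\phi_\xi$. By Assumption 1 and continuity they agree everywhere, so $P_u=\tilde P_u$.

For each $i$, take $u,u'$ from Assumption 3 and set

$$
r_i(t)=\log\frac{p_i(t|u_i')}{p_i(t|u_i)},\qquad \tilde r_i(t)=\log\frac{\tilde p_i(t|u_i')}{\tilde p_i(t|u_i)}.
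$$

These are polynomials of degree at most two. The polynomial $r_i$ is nonconstant, since distinct probability densities are not proportional.

The other factors of the prior do not change between $u$ and $u'$. By injectivity, the density $dP_{u'}/dP_u$ therefore equals $e^{r_i(z_i)}$ at $f(z)$. Computed in the second model, it equals $e^{\tilde r_i(w_i)}$ at $\tilde f(w)$. Densities are unique almost surely, $P_u$ is carried by both images, and $\tilde p(\cdot|u)>0$. So for Lebesgue-almost every $w\in\mathbb R^n$, the system

$$
f(z)=\tilde f(w),\qquad r_i(z_i)=\tilde r_i(w_i)\quad(1\le i\le n) \tag{4}
$$

has a solution $z$. For every $w$ it has at most one, because $f$ is injective.

*Step 2: the solution is continuous.* Suppose $w^k\to w$ and $z^k$ solves (4) at $w^k$. Each sequence $r_i(z_i^k)$ converges and $r_i$ is a nonconstant polynomial, so $(z^k)$ is bounded. By continuity, each of its limit points solves (4) at $w$. By uniqueness, $z^k$ converges to that solution.

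The solvable $w$ are dense by Step 1. Hence (4) has a solution $v(w)$ for every $w$, and $v$ is continuous. It is injective because $f\circ v=\tilde f$.

*Step 3: the solution is diagonal and affine.* On the connected set $\{w:w_i=t\}$, the continuous function $v_i$ takes values among the at most two roots of $r_i(\cdot)=\tilde r_i(t)$. It is therefore constant there, and $v(w)=(v_1(w_1),\dots,v_n(w_n))$. Each $v_i:\mathbb R\to\mathbb R$ is continuous and injective, hence strictly monotone.

Since $P_u=\tilde P_u$ and $f$ is injective, $v$ carries $\tilde p(\cdot|u)$ to $p(\cdot|u)$ for every $u$. Taking $w\sim\tilde p(\cdot|u^0)$ gives

$$
\Phi\Big(\frac{v_i(t)-m_i}{\sigma_i(u_i^0)}\Big)=\Pr\big[v_i(w_i)\le v_i(t)\big]=\Phi\Big(\pm\frac{t-\tilde m_i}{\tilde\sigma_i(u_i^0)}\Big),
$$

with the plus sign if $v_i$ increases and the minus sign if it decreases. Thus $v(w)-m=D(w-\tilde m)$. In particular $v$ is onto, so the images agree and (3) holds.

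*Consequences.* For (a), relation (D) is (3) with $b_2=m-D\tilde m$. Substituting (2) gives

$$
h=C^{-1}D\tilde C\,\tilde h+C^{-1}b_2, \tag{5}
$$

which is (E).

For (b), squaring each coordinate of (3) gives the remaining rows of (D). The invertible affine substitution (5) acts invertibly on polynomials of degree at most two modulo constants. The enlarged statistics of either model form a basis of that space, which gives (E).

For (c), the affine map $v_i$ carries means to means. It fixes the two points $u_i\ne u_i'$, so it is the identity. ∎

### A.2 Extensions

**Proof of Proposition 1.** For the default prior, the log-ratio between any two labels $u',u$ is $(u'-u)^Tz$ plus a constant, and this constant is the same in both models. Choose $n$ pairs of labels with linearly independent differences. The argument of Step 1 gives, for almost every $w$, a point $z$ with $f(z)=\tilde f(w)$ and $(u'-u)^T(z-w)=0$ for all these pairs. Hence $z=w$, and $f=\tilde f$ everywhere by continuity. This is (3) with $D=I$, from which (a) and (b) follow as above. ∎

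**Unlabelled latent coordinates.** Theorem 1 already covers $d>n$. Appendix B.2 of [1] treats that case by adding $d-n$ latent coordinates that the labels do not affect, and our proof adapts to this version too.

Let the added coordinates be independent of the first $n$, with a positive density that does not depend on $u$. Let both decoders be homeomorphisms from $\mathbb R^d$ onto $\mathcal X$. The added densities cancel in Step 1, so the homeomorphism $v=f^{-1}\circ\tilde f$ satisfies $r_i(v_i(w))=\tilde r_i(w_i)$ everywhere for $i\le n$. Since $v$ is onto, $\tilde r_i$ is nonconstant. The connectedness argument then applies to both $v$ and $v^{-1}$, so $v_i$ is an injective function of $w_i$ alone. The rest of Step 3 gives (3) for the $n$ labelled coordinates.

### A.3 Recovering the Causal Graph

**Proof of Proposition 2.** The covariance of $f^{-1}(x)$ equals both $sCC^T$ and $\tilde s\tilde C\tilde C^T$. Acyclicity gives $\det C=\det\tilde C=1$, so $s=\tilde s$. Inverting,

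$$
K:=(I-A)(I-A)^T=(I-\tilde A)(I-\tilde A)^T.
$$

We have $K_{ii}=1+\sum_jA_{ij}^2$, so both graphs have the same childless nodes, namely those with $K_{ii}=1$. Pick one such node $i$, which exists by acyclicity. Row $i$ of both $I-A$ and $I-\tilde A$ is the $i$th unit vector. Column $i$ of both therefore equals column $i$ of $K$, which we call $c$.

Deleting row and column $i$ from $K-cc^T$ gives the same identity for the two graphs with node $i$ removed. Induction on $n$ yields $A=\tilde A$, and (2) then yields $h=\tilde h$. ∎
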